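# Adaptive Experimental Design and Blinding: What Announced Allocation Probabilities and Pooled Outcomes Must Reveal about the Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

A *randomized control trial* (RCT) has two safeguards, randomization and blinding. *Adaptive experimental design* keeps the first while lowering the variance by learning the Neyman allocation. This paper determines what that learning costs in the second. We consider two treatments, bounded outcomes, and an observer who sees each subject's covariate, announced assignment probability and outcome, but no treatment label.

First, for i.i.d. covariates and continuous mean outcomes, one fixed function of the observer's infinite record recovers the treatment effect whenever the allocation converges to a continuous target. For every design, the exceptions are at most countable along any regular one-parameter family of distributions that moves the target.

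Second, we find the finite-sample trade-off up to constant factors. Here the number of strata is fixed, outcomes take finitely many (at least three) values, and the distributions are drawn from a smooth prior. Consider designs whose normalized mean squared error is within a small $r$ of the efficiency bound, with at least a constant times $r^{-2}$ subjects per stratum. If the probability changes at most $B$ times per stratum, the largest error that such a design can force on the observer is of order $L_B(r)^{-1/2}$, where
$$L_B(r)=\min_{b\in\mathbb N,\ 1\le b\le B} b\,r^{-1/b}.$$
Two-stage designs therefore reveal as much as $1/r$ labeled subjects, whereas the best sequential design reveals only as much as $\log(1/r)$. Designs that adapt without seeing the labels reveal as much as $1/r$, however often they update.

# Chapter 1. Introduction

An RCT assigns treatments at random so that the *average treatment effect* can be estimated without selection bias. It also hides the assignments, so that sponsors, investigators and subjects cannot react to the emerging comparison. Kato (2020) proposed to make an RCT more precise by re-estimating the variance-minimizing assignment probability as subjects arrive, and used martingale theory to handle the resulting dependence. We ask whether such an experiment can remain blind.

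## 1.1 Blinding in the RCT

Hiding the labels does not hide everything. Informed consent includes the probability of each treatment (ICH, 1996), and pooled outcomes are routinely examined in blinded reviews. With a constant probability and independent assignments, these data identify only a mixture of the two outcome distributions.

Particular designs are known to reveal more. Shih and Zhao (1997) deliberately use two assignment probabilities to estimate arm-specific rates from blinded data, and van der Meulen (2005) extracts the effect from permuted blocks. Proschan and Evans (2020) count unblinding among the main objections to response-adaptive randomization. These works leave open whether a carefully chosen adaptive design could avoid the problem.

## 1.2 Adaptive Experimental Design

Hahn et al. (2011) learn the efficient allocation in two stages. Kato (2020) and Kato et al. (2020) learn it sequentially. The resulting variance is optimal over broad classes of designs (Armstrong, 2022; Li and Simchi-Levi, 2026). The speed at which it is approached has been studied by Dai et al. (2023), Zhao (2023), Li et al. (2024), Neopane et al. (2024) and Noarov et al. (2025).

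Two recent papers restrict the flow of information. Zhou et al. (2026) observe that consecutive probabilities can disclose a subject's label, and they add noise to obtain differential privacy. This protects individuals, whereas blinding protects a population contrast. Wang et al. (2026) compute the cost of withholding labels from a rule that chooses which outcomes to measure. To our knowledge, no earlier work bounds, over all allocation rules, what efficiency forces an experiment to reveal about the effect.

## 1.3 Efficient Estimation under Blinding

The mean of a pooled outcome is linear in the announced probability, and the slope is the treatment effect. A design that learns must move its probability, and every movement helps an observer to estimate this slope. We bound the necessary movement from below. We then construct a design whose announcements reveal, in order of magnitude, nothing beyond that movement.

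**Related ideas:** The logarithmic cost of tracking an unknown parameter is familiar from Lai and Robbins (1979) and Rissanen (1984). Our countability argument is in the spirit of Kakutani (1948) and Vovk (2009). The link between learning and the dispersion of a control variable appears in dynamic pricing (Keskin and Zeevi, 2014). Geometric batches are standard (Perchet et al., 2016; Zhao, 2023), and our main tool is a posterior form of the van Trees inequality (Gill and Levit, 1995).

## 1.4 Our Contributions

For i.i.d. covariates and continuous means, we prove that convergence to a continuous target allocation reveals the conditional treatment effect. The exceptions are countable along each regular family that moves the target (Theorem 3.1).

In the stratified model of Section 2.2, with finitely many outcome values and a smooth prior, we prove matching bounds on the observer's error (Theorems 5.1 and 5.2). For normalized regret $r$ and at least $Cr^{-2}$ subjects per stratum, the largest error that a design can force has the following order. Here $T$ is the total sample size.

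| Class of designs | Observer's error | When $r\asymp T^{-1/2}$ |
|---|---|---|
| Two stages | $r^{1/2}$ | $T^{-1/4}$ |
| At most $B$ updates, $B$ fixed | $r^{1/(2B)}$ | $T^{-1/(4B)}$ |
| Unrestricted | $(\log(1/r))^{-1/2}$ | $(\log T)^{-1/2}$ |
| No access to labels, any number of updates | $r^{1/2}$ | $T^{-1/4}$ |

The table has two consequences.

- At equal precision, a sequential design can reveal exponentially less information than any two-stage design.
- Keeping the labels from the designer is counterproductive. A designer who sees them can conceal the effect far better than one who does not.

## 1.5 Organization of this Paper

Chapter 2 sets up the problem, and Chapter 3 treats infinite samples. Chapter 4 gives two designs, and Chapter 5 proves the finite-sample trade-off.

# Chapter 2. Problem Formulation

At round $t$, a subject with covariate $X_t$ and potential outcomes $Y_t(1),Y_t(0)\in[0,1]$ arrives. A *design* announces $\pi_t\in[0,1]$, a measurable function of $X_t$, all past observations and an independent private seed. The label is $D_t=I[\xi_t\le\pi_t]$, where $\xi_t$ is a fresh uniform variable. The outcome is $Y_t=Y_t(D_t)$.

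The observer sees the *blinded record*
$$O_T=(X_t,\pi_t,Y_t)_{t\le T}.$$
A design is *label-free* if $\pi_t$ depends only on $X_t$, $O_{t-1}$ and the seed. The final estimator may always use the labels.

## 2.1 Parameter of Interest and Optimal Allocation

Let $\mu_d(x)$, $\nu_d(x)$ and $\sigma_d^2(x)$ be the conditional mean, second moment and variance of $Y_t(d)$, and put $\tau=\mu_1-\mu_0$. The Neyman allocation $\rho=\sigma_1/(\sigma_1+\sigma_0)$ minimizes
$$V(\pi)=\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}=(\sigma_1+\sigma_0)^2\left(1+\frac{(\pi-\rho)^2}{\pi(1-\pi)}\right).\tag{2.1}$$
With $\bar\mu=\mu_0+\rho\tau$, every design satisfies
$$\mathbb E[Y_t\mid\text{past},X_t,\pi_t]=\bar\mu(X_t)+(\pi_t-\rho(X_t))\,\tau(X_t).\tag{2.2}$$

## 2.2 Data Generating Process

In Chapter 3 the subjects are i.i.d., the covariates lie in a unit cube, and $\theta=\mathbb E[\tau(X_t)]$.

**Stratified model:** In Chapters 4 and 5 there are $K$ strata of $n$ independent subjects each, arriving in any fixed order, and $T=Kn$. Subjects within a stratum are identically distributed. We put $\theta=K^{-1}\sum_x\tau(x)$ and
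$$\texttt{regret}(P)=T\,\mathbb E_P[(\hat\theta-\theta)^2]-\frac1K\sum_x(\sigma_1(x)+\sigma_0(x))^2 .$$
This is $T$ times the regret of Kato (2020), with the efficient oracle as the benchmark. Let $\mathcal P$ be the class of all outcome distributions on $[0,1]$ with every $\sigma_d(x)\ge\underline\sigma>0$.

When a stratum is fixed, we drop $x$ and number its subjects $i=1,\dots,n$. A design makes *at most $B$ updates* if, in each stratum, $\pi_{i+1}\ne\pi_i$ for at most $B$ indices. We allow $B=\infty$. A two-stage design has $B=1$.

**Prior:** The design $\pi_t\equiv1/2$ is efficient without learning anything when $\rho\equiv1/2$. A result about all designs must therefore concern most distributions, and a prior makes this precise.

Fix a set $\mathcal Y\subset[0,1]$ of $J\ge3$ points. The $2K$ probability vectors of the outcomes on $\mathcal Y$ are drawn independently. Each has a density that is the square of a smooth function with compact support in the open simplex. The supports may be arbitrarily small. We take $\underline\sigma$ small enough that the prior is supported in $\mathcal P$.

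## 2.3 Directions Hidden from the Observer

Fix a stratum with probability vectors $p=(p_1,p_0)$, and write $f_\pi=\pi p_1+(1-\pi)p_0$. Since $J\ge3$, there are $h_1,h_2:\mathcal Y\to\mathbb R$ with
$$\sum_yh_k(y)=0,\qquad\sum_yy^lh_k(y)=I[k=l]\quad(k,l=1,2).$$
Let $\partial_v$ denote differentiation in $p$ along $v$. For $h$ with zero sum, define
$$v(\pi',h)=\big((1-\pi')h,\,-\pi'h\big),\qquad\text{so that}\quad\partial_{v(\pi',h)}f_\pi=(\pi-\pi')h.\tag{2.3}$$
Outcomes collected with probability $\pi'$ carry no information about this direction.

Now put
$$\gamma=\frac{2(\sigma_0^3\mu_1+\sigma_1^3\mu_0)}{\sigma_0^3+\sigma_1^3},\qquad h^\circ=h_1+\gamma h_2,\qquad v^\circ=v(\rho,h^\circ).$$
Then
$$\partial_{v^\circ}\log\frac{\sigma_1^2}{\sigma_0^2}=\frac{(1-\rho)(\gamma-2\mu_1)}{\sigma_1^2}+\frac{\rho(\gamma-2\mu_0)}{\sigma_0^2}=0,$$
and hence
$$\partial_{v^\circ}\rho=0,\qquad\partial_{v^\circ}f_\rho=0,\qquad\partial_{v^\circ}\tau=1.\tag{2.4}$$
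Along an integral curve of $v^\circ$, the effect changes while the blinded record of the oracle design $\pi_t\equiv\rho$ keeps the same law. Thus the oracle's record does not identify the effect. Any identification must come from the need to learn $\rho$.

# Chapter 3. Statistical Inference from the Blinded Record

## 3.1 Identification from Infinite Samples

Let $(P_a)_{a\in[0,1]}$ be distributions with a common covariate law. Suppose that they have positive, jointly measurable outcome densities $f_{d,a}(y|x)$ with respect to a common measure, and that their conditional means are continuous in $x$.

In this chapter, $\rho_a(x)\in[0,1]$ may be any target allocation that is jointly continuous in $(a,x)$. Identity (2.2) holds for any target. We call the family *regular* if there are $c,C>0$ such that, for all $d,x,a,a'$,
$$\int\frac{f_{d,a}(y|x)^2}{f_{d,a'}(y|x)}\le1+C(a-a')^2,\qquad|\rho_a(x)-\rho_{a'}(x)|\ge c|a-a'|.\tag{3.1}$$
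For example, take any positive conditional probabilities on $\mathcal Y$ that are continuous in $x$, and add a small multiple of $ah_2$ to the treated arm. This family is regular both for the Neyman allocation and for the target $\sqrt{\nu_1}/(\sqrt{\nu_1}+\sqrt{\nu_0})$ of Kato (2020).

**Lemma 3.1.** Fix a design, a regular family and a dyadic cube $\mathcal C$ of positive probability. For all but countably many $a$,
$$\sum_{t=1}^\infty I[X_t\in\mathcal C]\,(\pi_t-\rho_a(X_t))^2=\infty\qquad P_a\text{-a.s.}$$

Given $x$ and $k$, let $I_t$ indicate that $X_t$ lies in the dyadic cube of level $k$ containing $x$. Write $\operatorname{Lim}=\limsup_k\limsup_T$, take sums over $t\le T$, and set $0/0=0$. The observer computes
$$\tilde\rho(x)=\operatorname{Lim}\frac{\sum I_t\pi_t}{\sum I_t},\qquad\tilde\mu(x)=\operatorname{Lim}\frac{\sum I_tY_t}{\sum I_t},$$
$$\tilde\tau(x)=\operatorname{Lim}\frac{\sum I_t(\pi_t-\tilde\rho(X_t))(Y_t-\tilde\mu(X_t))}{\sum I_t(\pi_t-\tilde\rho(X_t))^2}.$$
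These formulas use no knowledge of the design or the family.

Let $\mathcal E_a$ be the event that $T^{-1}\sum_{t\le T}I[X_t\in\mathcal C](\pi_t-\rho_a(X_t))\to0$ for every dyadic cube $\mathcal C$. It occurs in particular when $\pi_t-\rho_a(X_t)\to0$.

**Theorem 3.1.** Fix any design and any regular family. For all but countably many $a$, the following holds $P_a$-almost surely on $\mathcal E_a$: $\tilde\tau(x)=\tau(x)$ for almost every $x$ under the covariate law, and $T^{-1}\sum_{t\le T}\tilde\tau(X_t)\to\theta$.

The theorem covers designs that use batches, rounding, added noise or a secret updating rule.

## 3.2 Proofs

### 3.2.1 Proof of Lemma 3.1

*Proof.* We read an estimate of $a$ from the announcements. If $X_t\in\mathcal C$, let $\hat a_t$ be the smallest minimizer of $a'\mapsto|\rho_{a'}(X_t)-\pi_t|$. Otherwise let $\hat a_t=\hat a_{t-1}$, with $\hat a_0=0$. By (3.1),
$$c|\hat a_t-a|\le2|\pi_t-\rho_a(X_t)|\qquad\text{when }X_t\in\mathcal C.\tag{3.2}$$

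Let $Q$ be the law of the experiment in which $Y_t$ is drawn from $f_{D_t,\hat a_t}(\cdot|X_t)$. This law does not depend on $a$. Put
$$U_T(a)=\sum_{t\le T}(\hat a_t-a)^2,\qquad\Lambda_T=\prod_{t\le T}\frac{f_{D_t,a}(Y_t|X_t)}{f_{D_t,\hat a_t}(Y_t|X_t)}.$$
By (3.1), $\Lambda_Te^{-CU_T(a)}$ is a $P_a$-supermartingale starting at one. For $F=\{U_T(a)\le s\}$, the Cauchy–Schwarz inequality gives
$$P_a(F)^2\le\mathbb E_a[\Lambda_T;F]\;\mathbb E_a[\Lambda_T^{-1};F]\le e^{Cs}Q(F).$$
Letting $T\to\infty$, we see that $Q(U_\infty(a)<\infty)=0$ implies $P_a(U_\infty(a)<\infty)=0$.

The events $\{U_\infty(a)<\infty\}$ are disjoint for different $a$, because each forces $\hat a_t\to a$. Only countably many of them can have positive $Q$-probability. For every other $a$, we have $U_\infty(a)=\infty$ almost surely under $P_a$.

Apart from a finite initial term, $U_\infty(a)$ is a sum over visits to $\mathcal C$ of $(\hat a_t-a)^2$ times the waiting time to the next visit. Each waiting time has conditional mean $1/P(X_1\in\mathcal C)$. A nonnegative series converges almost surely on the event that the series of its conditional means converges. The sum of $(\hat a_t-a)^2$ over visits must therefore diverge, and (3.2) completes the proof. □

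### 3.2.2 Proof of Theorem 3.1

*Proof.* Exclude the exceptional values of $a$ in Lemma 3.1 for all of the countably many cubes. Let $\mathcal X_0$ be the set of points whose dyadic cubes all have positive probability. It has probability one, and so contains every $X_t$ almost surely.

Work on $\mathcal E_a$ and fix a cube $\mathcal C$ of positive probability. The average of $\pi_t$ over visits to $\mathcal C$ converges to $\mathbb E[\rho_a(X)|X\in\mathcal C]$. Since $\tau$ is a uniform limit of dyadic step functions, the average of $(\pi_t-\rho_a(X_t))\tau(X_t)$ over these visits tends to zero. By (2.2) and the martingale strong law, the average of $Y_t$ converges to $\mathbb E[\bar\mu(X)|X\in\mathcal C]$. Continuity gives $\tilde\rho=\rho_a$ and $\tilde\mu=\bar\mu$ on $\mathcal X_0$.

By (2.2), the ratio defining $\tilde\tau$ is now a weighted average of values of $\tau$ on $\mathcal C$, plus a martingale divided by the sum in Lemma 3.1. That sum is predictable, diverges, and dominates the predictable variation of the martingale. The second term therefore tends to zero almost surely. Shrinking the cube gives $\tilde\tau=\tau$ on $\mathcal X_0$, and the strong law gives the last claim. □

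# Chapter 4. Algorithms for Efficient Adaptive Randomization under Blinding

Both designs run separately in each stratum. Let $M=(\mu_1,\nu_1,\mu_0,\nu_0)$. Fix a smooth, compactly supported $\Phi:\mathbb R^4\to\mathbb R$ that equals the Neyman allocation on a neighborhood of
$$\{M\in[0,1]^4:\nu_d-\mu_d^2\ge\underline\sigma^2\text{ for }d=0,1\}.$$
Fix $\varepsilon\in(0,1/3]$ such that $\rho\in[\varepsilon,1-\varepsilon]$ on $\mathcal P$, and let $\operatorname{clip}$ be the projection onto this interval. The constant $C_0\ge1$ is chosen in Section 5.3.6.

**Algorithm 1** (target regret $r$, at most $B$ updates)

1. Let $b\le B$ attain $L_B(r)$. Set $q=r^{-1/b}$, $m_j=\lceil C_0q^j\rceil$ and $\pi^{(1)}=1/2$.
2. For $j=1,\dots,b$:
   - Announce $\pi=\pi^{(j)}$ to the next $m_j$ subjects.
   - Let $\hat M_j$ be the average, over this batch only, of
   $$\left(\frac{D_iY_i}{\pi},\ \frac{D_iY_i^2}{\pi},\ \frac{(1-D_i)Y_i}{1-\pi},\ \frac{(1-D_i)Y_i^2}{1-\pi}\right).$$
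   - Draw a private $Z_j\sim\mathcal N(0,1)$. Set $R_j=\Phi(\hat M_j)+Z_j/\sqrt{m_j}$ and $\pi^{(j+1)}=\operatorname{clip}(R_j)$.
3. Announce $\hat\pi=\pi^{(b+1)}$ to all remaining subjects.

The noise has the same order as the sampling error, so it costs only a constant factor in regret. It prevents the observer from reading the labels off the digits of an announcement.

**Algorithm 2** (target regret $r$, label-free)

1. Announce $1/3$ to the first $\lceil C_0/r\rceil$ subjects and $2/3$ to the next $\lceil C_0/r\rceil$.
2. Let $U_1$ and $U_2$ be the averages of $(Y_i,Y_i^2)$ in the two groups. Set $\hat M=(2U_2-U_1,\ 2U_1-U_2)$.
3. Announce $\hat\pi=\operatorname{clip}(\Phi(\hat M))$ to all remaining subjects.

**Estimator:** Both designs end with the doubly robust estimator of Kato et al. (2020),
$$\hat\theta=\frac1T\sum_{t=1}^T\left(z_{1,t}-z_{0,t}+\frac{D_t(Y_t-z_{1,t})}{\pi_t}-\frac{(1-D_t)(Y_t-z_{0,t})}{1-\pi_t}\right).\tag{4.1}$$
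Here $z_{d,t}$ is the inverse probability weighted mean of arm $d$ over earlier subjects of the same stratum, or zero if there are none.

Each summand has conditional mean $\tau(X_t)$, so $\hat\theta$ is unbiased. The conditional variance of a summand is
$$V(\pi_t)+\pi_t(1-\pi_t)\left(\frac{z_{1,t}-\mu_1}{\pi_t}+\frac{z_{0,t}-\mu_0}{1-\pi_t}\right)^2.\tag{4.2}$$

# Chapter 5. Theoretical Analysis for Finite Samples

We work in the stratified model. The symbols $\Pr$ and $\mathbb E$ include the draw from the prior unless we say otherwise. Positive constants may depend on $K$, $\mathcal Y$, the prior, $\underline\sigma$, $\varepsilon$, $\Phi$ and, where it appears, $\delta$. They do not depend on $r$, $n$, $B$ or the design.

## 5.1 What Every Efficient Design Reveals

Let $m=\lfloor1/r\rfloor$. In each stratum, let $\bar\pi$ and $\bar Y$ be averages over all $n$ subjects, and define
$$\tilde\tau=\frac{\sum_{i\le m}(\pi_i-\bar\pi)(Y_i-\bar Y)}{\sum_{i\le m}(\pi_i-\bar\pi)^2},\tag{5.1}$$
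with $0/0=0$. Let $\tilde\theta$ be the average of $\tilde\tau$ over the strata.

The regression uses only the early subjects, while the centering uses all of them. We separate the two because ordinary least squares can be inconsistent when the dispersion of an adaptive regressor grows only logarithmically (Lai and Wei, 1982).

Also let $\tilde\theta^{\rm ML}$ be the plug-in estimate obtained by maximizing $\prod_if_{\pi_i}(Y_i)$ over all $p$ in each stratum. Both estimates are functions of $O_T$, and neither uses the prior or the updating rule.

**Theorem 5.1.** For each $\delta\in(0,1)$ there are $C,r_0>0$ with the following property. Let $0<r\le r_0$ and $n\ge r^{-2}$. Take any design for which some estimator, biased or not, has prior-average regret at most $r$.

(a) If the design makes at most $B$ updates, where $1\le B\le\infty$, then
$$\Pr\left(|\tilde\theta-\theta|>C/\sqrt{L_B(r)}\right)\le\delta.$$

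(b) If the design is label-free, then $\Pr\big(|\tilde\theta^{\rm ML}-\theta|>C\sqrt r\big)\le\delta$.

The hypothesis holds in particular when the regret is at most $r$ throughout $\mathcal P$. The proof, in Sections 5.3.2–5.3.5, rests on two lemmas.

**Lemma 5.1.** Under the hypotheses of Theorem 5.1, $\mathbb E[(\bar\pi-\rho)^2]\le Cr$ in every stratum.

**Lemma 5.2.** Under the hypotheses of Theorem 5.1(a), in every stratum, $A=\sum_{i\le m}(\pi_i-\rho)^2$ satisfies $\Pr(A<cL_B(r))\le\delta$.

**Remark 1.** The regret enters the proof only through Lemma 5.1. If the estimator is (4.1), then (2.1) and (4.2) give the stronger bound $n^{-1}\sum_i\mathbb E[(\pi_i-\rho)^2]\le Cr$. In that case the theorem also applies to interim records. It holds, with adjusted constants, at any fixed time by which each stratum has received a fixed fraction of its subjects, and at least $r^{-2}$ of them.

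## 5.2 What an Efficient Design Can Conceal

**Theorem 5.2.** There are $C_0,C,r_0>0$ such that the following holds for $0<r\le r_0$, $n\ge Cr^{-2}$ and $1\le B\le\infty$. Under either algorithm, the estimator (4.1) is unbiased and has regret at most $r$ at every $P\in\mathcal P$. Moreover, for every function $\check\theta$ of $O_T$ and every $w>0$,
$$\Pr(|\check\theta-\theta|<w)\le\begin{cases}Cw\sqrt{L_B(r)}&\text{under Algorithm 1},\\ Cw/\sqrt r&\text{under Algorithm 2}.\end{cases}$$

Here the observer may know both the algorithm and the prior. Since $L_1(r)=1/r$ and $L_\infty(r)\asymp\log(1/r)$, Theorems 5.1 and 5.2 give the table in Section 1.4.

The main step in the proof, which occupies Sections 5.3.6–5.3.8, concerns a single announcement. The labels of a batch of size $N$ carry Fisher information of order $N$ along $v^\circ$. The next lemma shows that the announcement passes on very little of it when the batch is run near $\rho$.

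**Lemma 5.3.** Fix $p$ in the support of the prior and a batch of Algorithm 1 with size $N$ and probability $\pi\in[\varepsilon,1-\varepsilon]$. Let $\kappa$ be the conditional density of $R=\Phi(\hat M)+Z/\sqrt N$ given the outcomes of the batch. Then
$$\mathbb E_p\big[(\partial_{v^\circ}\log\kappa(R))^2\big]\le C\big(1+N(\pi-\rho)^2\big).$$

## 5.3 Proofs

We fix one stratum. Since $K$ is fixed, stratum-wise error bounds combine by a union bound. "With high probability" means that the failure probability can be made smaller than any prescribed multiple of $\delta$ by choosing the constants and $r_0$.

### 5.3.1 Integration by Parts under the Posterior

Let $\lambda$ be the prior density of $p=(p_1,p_0)$. All derivatives are taken within the product of the simplices. Put
$$\zeta=1+|\nabla\log\lambda|^2+\|\nabla^2\log\lambda\|.$$
Since $\lambda$ is the square of a smooth, compactly supported function, $\lambda\zeta$ is bounded and $\mathbb E[\zeta]<\infty$.

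**Lemma 5.4.** Suppose that, given a $\sigma$-field $\mathcal G$, the density of $p$ is proportional to $\lambda e^{\ell}$ with $\ell$ smooth. Let $v$ be a smooth vector field, possibly depending on $\mathcal G$. Suppose that $v$ and its first two derivatives are bounded by a constant on the support of $\lambda$. Put
$$H=\partial_v\ell+\partial_v\log\lambda+\operatorname{div}v,\qquad G=\mathbb E[\zeta|\mathcal G].$$

(i) For Lipschitz $\psi$, we have $\mathbb E[\partial_v\psi|\mathcal G]=-\mathbb E[\psi H|\mathcal G]$.

(ii) We have $\mathbb E[H^2|\mathcal G]\le-\mathbb E[\partial_v\partial_v\ell|\mathcal G]+CG$.

(iii) Suppose that $\psi$ is smooth and $\partial_v\psi\ge c>0$ on the support. For $\mathcal G$-measurable $\check\psi$ and $w>0$,
$$\Pr(|\psi-\check\psi|<w\mid\mathcal G)\le(w/c)\,\mathbb E\big[|H|\,\big|\,\mathcal G\big].$$

*Proof.* If $g$ is the posterior density, then $H=\operatorname{div}(gv)/g$. Part (i) is the divergence theorem for the compactly supported field $\psi gv$. Applying the divergence theorem to $\operatorname{div}(gv)\,v$ gives $\mathbb E[H^2|\mathcal G]=-\mathbb E[\partial_vH|\mathcal G]$, which implies (ii). For (iii), apply (i) to $\psi-\check\psi$ truncated to $[-w,w]$. □

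### 5.3.2 Proof of Lemma 5.1

*Proof.* Let $\mathcal G$ be generated by the seed and all labeled data. The design contributes no parameter-dependent factor to the likelihood. The posterior is therefore a product over strata and arms, with $\ell=\sum_i\log p_{D_i}(Y_i)$ in each stratum. Every estimator satisfies
$$T\,\mathbb E[(\hat\theta-\theta)^2]\ge\frac1K\sum_x\mathbb E\Big[n\sum_d\operatorname{Var}(\mu_d(x)|\mathcal G)\Big].\tag{5.2}$$

Let $N_d$ be the number of subjects in arm $d$. Let $v$ move only $p_d$, in the direction $p_d(y)(y-\mu_d)$. Then $\partial_v\mu_d=\sigma_d^2$ and $-\partial_v\partial_v\ell=N_d\sigma_d^2$. Write $s_d=\mathbb E[\sigma_d^2|\mathcal G]\ge\underline\sigma^2$. Lemma 5.4(i), (ii) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}(\mu_d|\mathcal G)\ge\frac{s_d^2}{N_ds_d+CG}\ge\frac{s_d}{N_d+G'},\qquad G'=CG/\underline\sigma^2.$$

Put $\pi^+=(N_1+G')/(n+2G')$, so that $|\pi^+-N_1/n|\le G'/n$. By (2.1), $V(\pi^+)$ is at least the bounded quantity $(\sigma_1+\sigma_0)^2(1+4(\pi^+-\rho)^2)$. Hence
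$$n\sum_d\operatorname{Var}(\mu_d|\mathcal G)\ge\frac{n\,\mathbb E[V(\pi^+)|\mathcal G]}{n+2G'}\ge\mathbb E\Big[(\sigma_1+\sigma_0)^2+c\Big(\frac{N_1}n-\rho\Big)^2\,\Big|\,\mathcal G\Big]-\frac{CG'}n .$$
Substituting in (5.2) yields $\mathbb E[(N_1/n-\rho)^2]\le C(r+1/n)$. Finally, $D_i-\pi_i$ is a martingale difference, so $\mathbb E[(N_1/n-\bar\pi)^2]\le1/(4n)$. Since $1/n\le r$, the lemma follows. □

### 5.3.3 Proof of Lemma 5.2

*Proof.* Let $\mathcal G_i$ contain everything known to the designer when $\pi_{i+1}$ is announced, and put $G_i=\mathbb E[\zeta|\mathcal G_i]$. Along $v=(h_2,0)$ we have $\partial_v\rho\ge c$ and $-\partial_v\partial_v\ell\le Ci$. By Lemma 5.4, every $\mathcal G_i$-measurable $\check\rho$ satisfies
$$\Pr(|\rho-\check\rho|<w\mid\mathcal G_i)\le Cw\sqrt{i+G_i}.\tag{5.3}$$

*Step 1: a logarithmic bound for every design.* Consider the blocks $2^{k-1}<i\le2^k$ for $1\le k\le\log_2m$. Block $k$ contributes at least $2^{k-1}(\check\rho_k-\rho)^2$ to $A$, where $\check\rho_k$ is its average announcement. By (5.3), this contribution is below $\eta^2$ with probability at most $C\eta$. By Markov's inequality, the probability that this happens in more than half of the blocks is at most $2C\eta$. Thus $A\ge c\log(1/r)$ with high probability.

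*Step 2: at most $B<\infty$ updates.* Let $\omega\ge1$ be a large constant, and put
$$\beta=\frac1{3\omega(\omega+1)^2},\qquad m'=\lfloor\beta m\rfloor.$$
Let $t_0=0$. Let $t_j$ be the minimum of $m'$ and the $j$-th index $i$ with $\pi_{i+1}\ne\pi_i$, or $m'$ if there is no such index. These are stopping times for $(\mathcal G_i)$. Define
$$\chi_j=(t_j+G_{t_j})(\pi_{t_j+1}-\rho)^2.$$
By (5.3), $\Pr(\chi_j<\eta^2)\le C\eta$ for all $\eta>0$, with $C$ independent of $\omega$. In particular, $\mathbb E[\log^+(1/\chi_j)]\le C$.

By these bounds, Doob's and Markov's inequalities and Lemma 5.1, the following hold together with high probability when $\omega$ is large:
$$\max_{i\le m}G_i\le\omega,\qquad\sum_{j<B}\log^+\frac1{\chi_j}\le\omega B,\qquad|\bar\pi-\rho|\le\omega\sqrt r,\qquad\chi_B\ge\frac1\omega .$$

On this event, $t_B=m'$. Otherwise the announcement is constant after $t_B$, and $|\pi_{t_B+1}-\bar\pi|\le m/n\le\sqrt r$. For small $r$, this would give the contradiction
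$$\chi_B\le(m'+\omega)(\omega+1)^2r\le2\beta(\omega+1)^2<1/\omega.$$

Put $A_j=(t_{j+1}-t_j)(\pi_{t_j+1}-\rho)^2$. Then $\sum_{j<B}A_j\le A$, and
$$t_{j+1}+\omega\le(t_j+\omega)(1+A_j/\chi_j).$$
Multiply these inequalities and use the arithmetic–geometric mean inequality:
$$m'\le\omega\,e^{\omega B}\prod_{j<B}(1+A_j)\le\omega\,e^{\omega B}(1+A/B)^B.$$
For small $r$ we have $m'\ge\beta/(2r)$. Therefore $1+A/B\ge c_1r^{-1/B}$, where $c_1=\beta e^{-\omega}/(2\omega)$.

If $c_1r^{-1/B}\ge2$, it follows that $A\ge c_1Br^{-1/B}/2\ge c_1L_B(r)/2$. In the remaining case, and when $B=\infty$, the choice $b=\min(B,\lceil\log(1/r)\rceil)$ shows that $L_B(r)\le C\log(1/r)$. Step 1 then suffices. □

### 5.3.4 Proof of Theorem 5.1(a)

*Proof.* Given the parameters, $e_i=Y_i-\mu_0-\pi_i\tau$ is a martingale difference bounded by one. Let $\bar e$ be its average over all $n$ subjects, and let $\hat A$ be the denominator in (5.1). Put $W=\sum_{i\le m}(\pi_i-\rho)e_i$. Then
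$$\hat A(\tilde\tau-\tau)=W+(\rho-\bar\pi)\sum_{i\le m}e_i-\bar e\sum_{i\le m}(\pi_i-\bar\pi).$$
By Lemmas 5.1 and 5.2 and Chebyshev's inequality, with high probability,
$$A\ge s:=cL_B(r),\qquad\sqrt m\,|\bar\pi-\rho|\le\omega,\qquad\Big|\sum_{i\le m}e_i\Big|\le\omega\sqrt m,\qquad\sqrt m\,|\bar e|\le\omega,$$
for a large constant $\omega$.

Since $L_B(r)\ge\log(1/r)$, we have $s\ge4\omega^2$ for small $r$. Then $\sqrt{\hat A}\ge\sqrt A-\omega\ge\sqrt A/2$, and
$$|\tilde\tau-\tau|\le\frac{4|W|}A+\frac{4\omega^2}s+\frac{2\omega}{\sqrt s}.$$

To bound the first term, stop the martingale just before the predictable sum $\sum(\pi_i-\rho)^2$ exceeds $2^{k+1}s$. The stopped martingale has second moment at most $2^{k+1}s$. Splitting into the events $2^ks\le A<2^{k+1}s$ gives
$$\Pr(A\ge s,\ |W|>wA)\le\sum_{k\ge0}\frac{2^{k+1}s}{(w2^ks)^2}=\frac4{w^2s}.$$
Take $w$ to be a large multiple of $s^{-1/2}$. Then $|\tilde\tau-\tau|\le C/\sqrt{L_B(r)}$ with high probability. □

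### 5.3.5 Proof of Theorem 5.1(b)

*Proof.* Let $\mathcal G=\sigma(O_T)$. In a label-free design, the announcements contribute no parameter-dependent factor to the likelihood of $O_T$. Lemma 5.4 therefore applies with $\ell=\sum_{i\le n}\log f_{\pi_i}(Y_i)$.

*Step 1: the announcements must be dispersed.* Put $S=\sum_{i\le n}(\pi_i-\bar\pi)^2$ and $v=v(\bar\pi,h_2)$. By (2.3), $-\partial_v\partial_v\ell\le CS$. Also
$$\partial_v\rho=\frac{\rho(1-\rho)}2\left(\frac{1-\bar\pi}{\sigma_1^2}+\frac{\bar\pi}{\sigma_0^2}\right)\ge c.$$
Lemma 5.4 gives $\Pr(|\rho-\bar\pi|<\eta/\sqrt{S+G})\le C\eta$. Together with Lemma 5.1 and Markov's inequality, this shows that $G\le C$ and $S\ge c/r$ with high probability.

*Step 2: dispersion makes $\ell$ strongly concave.* Let $\boldsymbol\pi_i=(\pi_i,1-\pi_i)^\top$, with average $\bar{\boldsymbol\pi}$. For $u=(u_1,u_0)^\top$,
$$\sum_i(\boldsymbol\pi_i^\top u)^2=n(\bar{\boldsymbol\pi}^\top u)^2+S(u_1-u_0)^2\ge S|u|^2/4,$$
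because $S\le n$ and $|u_d|\le|\bar{\boldsymbol\pi}^\top u|+|u_1-u_0|$.

Each value $y$ has conditional probability at least $c$ at every round. Apply Proposition A.1, conditionally on the parameters, to the matrices $I[Y_i=y]\boldsymbol\pi_i\boldsymbol\pi_i^\top$. With high probability,
$$\lambda_{\min}\Big(\sum_{i:Y_i=y}\boldsymbol\pi_i\boldsymbol\pi_i^\top\Big)\ge c/r\qquad\text{for all }y\in\mathcal Y.\tag{5.4}$$
The negative second derivative of $\ell$ in a constant direction $(u(y))_{y\in\mathcal Y}$ is
$$\sum_i\frac{(\boldsymbol\pi_i^\top u(Y_i))^2}{f_{\pi_i}(Y_i)^2}.$$
Since $f_{\pi_i}\le1$, (5.4) makes $\ell$ strongly concave with modulus $c/r$ wherever it is finite.

*Step 3: the maximizer is accurate.* Work on the $\mathcal G$-measurable event where (5.4) holds and $G\le C$. The maximizer $\hat p$ of $\ell$ satisfies
$$-\nabla\ell(p)\cdot(p-\hat p)\ge\frac{c}{2r}|p-\hat p|^2.$$
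Apply Lemma 5.4(i) with $\psi=1$ and $v=p-\hat p$, whose divergence is $2(J-1)$. We obtain
$$\frac c{2r}\,\mathbb E\big[|p-\hat p|^2\big|\mathcal G\big]\le2(J-1)+\sqrt{G\;\mathbb E\big[|p-\hat p|^2\big|\mathcal G\big]}.$$
Hence $\mathbb E[|p-\hat p|^2|\mathcal G]\le Cr$ on this event. Since $\tau$ is linear in $p$, Markov's inequality completes the proof. □

### 5.3.6 Proof of Theorem 5.2: Regret

*Proof.* Fix $P\in\mathcal P$. In this subsection, constants do not depend on $C_0$.

The function $b\mapsto br^{-1/b}$ increases for $b\ge\log(1/r)$. Algorithm 1 therefore has $b\le\lceil\log(1/r)\rceil$, and $q\ge e^{1/2}$ when $r\le1/e$. It follows that $\sum_jm_j\le6C_0/r$.

Given the past, $\hat M_j$ is an average of bounded i.i.d. vectors with mean $M$. Since $\Phi$ is Lipschitz,
$$\mathbb E_P[(\pi^{(j+1)}-\rho)^2]\le C/m_j.$$
Using $m_1\le2C_0q$, $m_{j+1}\le2qm_j$ and $bq=L_B(r)$, we get
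$$\sum_{j\le b}m_j\,\mathbb E_P[(\pi^{(j)}-\rho)^2]\le CC_0L_B(r),\qquad\mathbb E_P[(\hat\pi-\rho)^2]\le\frac{Cr}{C_0}.\tag{5.5}$$

In Algorithm 2, $\hat M$ is also unbiased for $M$. The second bound in (5.5) holds again, and the initial subjects contribute at most $4C_0/r$ to $\sum_i(\pi_i-\rho)^2$.

For both designs, the $i$-th subject of a stratum has $\mathbb E_P[(z_{d,i}-\mu_d)^2]\le C/i$. By (2.1), (4.2) and $L_B(r)\le1/r$,
$$\texttt{regret}(P)\le C\left(\frac{C_0}{rn}+\frac r{C_0}+\frac{1+\log n}n\right).$$
Choose $C_0$ large, and then require $nr^2$ to exceed a large constant. The initial batches then fit in the stratum, and the regret is at most $r$. □

From now on, $C_0$ is fixed and absorbed into $C$.

### 5.3.7 Proof of Lemma 5.3

*Proof.* Given the outcomes, the labels are independent. Their success probabilities are $\alpha(Y_i)$, where $\alpha=\pi p_1/f_\pi$. The derivative $\dot\alpha=\partial_{v^\circ}\alpha$ is bounded, and by (2.3),
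$$f_\pi\dot\alpha=\pi(1-\rho)h^\circ-\alpha(\pi-\rho)h^\circ=\pi(1-\pi)h^\circ+O(|\pi-\rho|).\tag{5.6}$$

Switching $D_i$ from $0$ to $1$ adds $u(Y_i)/N$ to $\hat M$, where
$$u(y)=\left(\frac y\pi,\ \frac{y^2}\pi,\ -\frac y{1-\pi},\ -\frac{y^2}{1-\pi}\right).$$
Let $\Delta_i$ be the change in $\Phi(\hat M)$ when $D_i$ is flipped, and put $c_i=(1-2D_i)\dot\alpha(Y_i)$. Taylor's formula gives $|\Delta_i|\le C/N$ and
$$\sum_ic_i\Delta_i=\nabla\Phi(\hat M)\cdot\bar u+O(1/N),\qquad\bar u=\frac1N\sum_i\dot\alpha(Y_i)u(Y_i).\tag{5.7}$$

Let $\phi$ be the $\mathcal N(0,1/N)$ density, and let $\mathbb E_D$ average over the labels given the outcomes. Then $\kappa(s)=\mathbb E_D[\phi(s-\Phi(\hat M))]$. Differentiating the product Bernoulli law gives
$$\partial_{v^\circ}\kappa(s)=\mathbb E_D\Big[\sum_ic_i\big\{\phi(s-\Phi(\hat M)-\Delta_i)-\phi(s-\Phi(\hat M))\big\}\Big].$$
Thus $\partial_{v^\circ}\log\kappa(R)$ is the conditional expectation, given $R$ and the outcomes, of
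$$\Xi=\sum_ic_i\left(e^{\sqrt N\Delta_iZ-N\Delta_i^2/2}-1\right).$$
By Jensen's inequality, it suffices to bound $\mathbb E_p[\Xi^2]$. Integrate over $Z$ and use $|N\Delta_i\Delta_k|\le C/N$:
$$\mathbb E_Z[\Xi^2]=\sum_{i,k}c_ic_k\left(e^{N\Delta_i\Delta_k}-1\right)=N\Big(\sum_ic_i\Delta_i\Big)^2+O(1).\tag{5.8}$$

It remains to see that the leading term of (5.7) cancels. By (5.6),
$$\mathbb E_p[\bar u]=\big(1-\pi,\ (1-\pi)\gamma,\ -\pi,\ -\pi\gamma\big)+O(|\pi-\rho|)=\partial_{v^\circ}M+O(|\pi-\rho|).$$
By (2.4), $\nabla\Phi(M)\cdot\partial_{v^\circ}M=\partial_{v^\circ}\rho=0$. Both $\hat M$ and $\bar u$ are averages of bounded i.i.d. vectors, and $\nabla\Phi$ is bounded and Lipschitz. Hence (5.7) gives
$$\mathbb E_p\Big[\Big(\sum_ic_i\Delta_i\Big)^2\Big]\le C\left(\frac1N+(\pi-\rho)^2\right).$$
Substituting in (5.8) proves the lemma. □

### 5.3.8 Proof of Theorem 5.2: Concealment

*Proof.* We help the observer by adding to $O_T$ the parameters of all other strata and, for Algorithm 1, the unclipped values $R_j$. Let $\mathcal G$ be the resulting $\sigma$-field. The strata run independently, so the posterior of $p$ depends only on the record of our stratum.

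We will use vector fields with $\partial_v\theta=1/K$. For such a field, Lemma 5.4(iii) gives
$$\Pr(|\check\theta-\theta|<w)\le Kw\,\mathbb E|H|.\tag{5.9}$$

*Algorithm 2.* Here $\ell=\sum_i\log f_{\pi_i}(Y_i)$. Take $v=v(\hat\pi,h_1)$. By (2.3), only the first $2\lceil C_0/r\rceil$ subjects contribute to derivatives of $\ell$ along $v$. Lemma 5.4(ii) gives $\mathbb E[H^2]\le C/r$, and (5.9) applies.

*Algorithm 1.* The log-likelihood of the batches and their announcements is
$$\ell^\circ=\sum_{j\le b}\Big(\sum_{i\in\text{batch }j}\log f_{\pi^{(j)}}(Y_i)+\log\kappa_j(R_j)\Big),$$
where $\kappa_j$ is the density in Lemma 5.3 for batch $j$. The remaining terms of $\ell$ have the form $\log f_{\hat\pi}(Y_i)$.

Take
$$v=v(\hat\pi,h^\circ)=v^\circ+(\rho-\hat\pi)v',\qquad v'=(h^\circ,h^\circ).$$
By (2.3), the remaining terms have zero derivative along $v$, however many of them there are. Therefore
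$$\mathbb E|H|\le\sqrt{\mathbb E[(\partial_{v^\circ}\ell^\circ)^2]}+\sqrt{\mathbb E[(\rho-\hat\pi)^2]\;\mathbb E[(\partial_{v'}\ell^\circ)^2]}+C.$$

Given $p$, the score $\partial_{v'}\ell^\circ$ is a conditional expectation of the labeled score $\sum_ih^\circ(Y_i)/p_{D_i}(Y_i)$ of the batches. The latter is a sum of at most $C/r$ bounded martingale differences. By (5.5), the second square root is at most $C$.

Given $p$, the terms of $\partial_{v^\circ}\ell^\circ$ are successive conditional scores, so they are orthogonal. By (2.3), an outcome in batch $j$ contributes at most $C\,\mathbb E_p[(\pi^{(j)}-\rho)^2]$ to the second moment. Lemma 5.3 bounds the contribution of $R_j$. Using (5.5) and $b\le L_B(r)$,
$$\mathbb E[(\partial_{v^\circ}\ell^\circ)^2]\le C\sum_{j\le b}\Big(1+m_j\,\mathbb E[(\pi^{(j)}-\rho)^2]\Big)\le CL_B(r).$$
Thus $\mathbb E|H|\le C\sqrt{L_B(r)}$, and (5.9) completes the proof. □

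# Chapter 6. Conclusion

When assignment probabilities and pooled outcomes are visible, learning the efficient allocation reveals the treatment effect, apart from the countable exceptions in Theorem 3.1. In the stratified model with a smooth prior, we determined how much must be revealed, up to constant factors. The amount is smallest when the designer sees the labels, updates over geometrically growing batches, and adds noise of the size of the sampling error. Both a two-stage design and a label-free design reveal exponentially more at the same regret.

The finite-sample results assume a fixed number of strata and a prior on finitely many outcome values. The rates for continuous covariates, and the trade-off when the probabilities themselves are kept secret, remain open.

# Appendix A. Mathematical Tools

**Proposition A.1** (Matrix Chernoff bound for adapted sequences; Tropp, 2011, Theorem 3.1). Let $(\Gamma_i)$ be a finite sequence of positive semidefinite $k\times k$ matrices, adapted to $(\mathcal F_i)$, with $\lambda_{\max}(\Gamma_i)\le1$. For every $s\ge0$,
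$$\Pr\Big(\lambda_{\min}\Big(\sum_i\Gamma_i\Big)\le\frac s2\ \text{ and }\ \lambda_{\min}\Big(\sum_i\mathbb E[\Gamma_i|\mathcal F_{i-1}]\Big)\ge s\Big)\le k\,e^{-s/8}.$$
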